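\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{clm}[lem]{Claim}

\title{Skyline Identification in Multi-Armed Bandits, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit skyline identification in PAC multi-armed bandits. Here $n$ arms with unknown bounded rewards are given in a fixed order, and the task is to output an \emph{$\eps$-skyline}, a set that supplies a nearly best arm for every prefix. Cheu, Sundaram, and Ullman (ISIT'18) proved that the sample complexity of doing so with probability $1-\delta$ is
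$$
\Theta\bigg(\frac{n}{\eps^2} \cdot \min\bigg\{ \log\frac{1}{\eps \delta},\ \log\frac{n}{\delta} \bigg\} \bigg).
$$
We give short, self-contained proofs of both bounds. Our algorithm makes one pass over the arms, draws at most $2n$ batches of one fixed size, and reads its output off a randomly shifted grid. It needs no recursion, elimination rounds, or best-arm subroutine, and Hoeffding's inequality is the only tool in its analysis. The lower bound comes from averaging a single change of measure, without a best-arm lower bound or a direct-product lemma.
\end{abstract}

\tableofcontents

\section{Introduction}

In the PAC multi-armed bandit problem, a learner samples from $n$ unknown reward distributions, called \emph{arms}, and must name one whose mean is close to the largest. Often the arms also have a known order. For example, they may be treatments listed by price, and we may want a nearly best treatment for every possible budget. The arms that outperform all of their predecessors form the \emph{skyline}. Cheu, Sundaram, and Ullman~\cite{CSU18} formulated the problem of approximating the skyline from samples and determined its worst-case sample complexity up to a constant factor.

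In this work we reprove their result, for the whole range of parameters, by elementary arguments of about a page each. The bounds are theirs, and our contribution is a simpler way to reach them. Section~\ref{sec:related} compares our proofs with the earlier ones and identifies the ideas we borrow.

\subsection{Model and Results}

There are $n$ arms $A[1],\dots,A[n]$. Arm $A[i]$, or just arm $i$, is a distribution on $[0,1]$ with unknown mean $\mu[i]$. An algorithm, which may be adaptive and randomized, repeatedly picks an arm and receives an independent sample from it.

\begin{defn}[$\eps$-skyline~\cite{CSU18}] \label{def:skyline}
We call $S \subseteq [n]$ an \emph{$\eps$-skyline} when both of the following are true.
\begin{enumerate}
\item Each $t \notin S$ is preceded by a member of $S$, and the last such member $s$ has $\mu[s] \geq \mu[t] - \eps$.
\item Each $s \in S$ has $\mu[s] \geq \mu[t] - \eps$ for all $t \leq s$.
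\end{enumerate}
\end{defn}

Throughout the paper we write
$$
K = \min\{n, 1/\eps\}, \qquad\text{so that}\qquad \log\frac{K}{\delta} = \min\bigg\{ \log\frac{1}{\eps \delta},\ \log\frac{n}{\delta} \bigg\}.
$$
As usual, a logarithm inside $O(\cdot)$ is read as being at least $1$. The first theorem is the upper bound. It contains \cite[Theorem~2]{CSU18}, and it also covers the range $\eps < 1/n$, which is handled there by a separate algorithm.

\begin{thm} \label{thm:main}
For all $n \geq 1$ and $\eps,\delta \in (0,1)$, there is an algorithm that, on any $n$ arms, returns an $\eps$-skyline with probability at least $1-\delta$. In every execution it returns at most $1 + \lceil 4/\eps \rceil$ arms, and the number of samples it draws is at most
$$
2n \bigg\lceil \frac{8}{\eps^2} \ln \frac{18K}{\delta} \bigg\rceil = O\bigg(\frac{n}{\eps^2} \log \frac{K}{\delta}\bigg).
$$
\end{thm}

The second theorem is the matching lower bound. The case $\eps \geq 1/n$ is \cite[Theorem~3]{CSU18}.

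\begin{thm} \label{thm:lower}
Let $n \geq 2$, $0 < \eps \leq 1/8$, and $0 < \delta \leq 1/128$. If an algorithm returns an $\eps$-skyline with probability at least $1-\delta$ on every list of $n$ Bernoulli arms, then on some such list its expected number of samples is at least
$$
\frac{n}{1024\,\eps^2} \ln \frac{K}{64\delta} = \Omega\bigg(\frac{n}{\eps^2} \log \frac{K}{\delta}\bigg).
$$
\end{thm}

Theorem~\ref{thm:lower} also applies to a sample bound that is promised only on successful executions, since we can stop the algorithm when it is about to exceed that bound.

\subsection{Related Work} \label{sec:related}

We know of two earlier proofs of the upper bound. The algorithm of~\cite{CSU18} splits the arms recursively into blocks and runs the best-arm algorithm of Even-Dar, Mannor, and Mansour~\cite{EMM06} on every block. Its analysis tracks the numbers of blocks and of surviving arms across the levels of the recursion, and a second procedure prunes the output. Barman, Krishnamurthy, and Rahul~\cite{BKR21} gave a different algorithm, which also handles vector-valued rewards. It works in rounds of changing accuracy, each of which groups the surviving arms by estimated mean and discards half of every crowded group. Our proof has one accuracy parameter and one batch size, and no levels or rounds to keep track of. We share with~\cite{BKR21} the device of following one \emph{representative} arm for each small range of true means. Unlike these two algorithms, ours makes a random choice of its own, namely one uniform shift.

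Single-pass algorithms for finding a best arm were developed by Assadi and Wang~\cite{AW20}, by Falahatgar, Orlitsky, and Pichapati~\cite{FOP20}, and by Jin, Huang, Tang, and Xiao~\cite{JHTX21}. Several of our ingredients appear in that line of work: sampling an arm for as long as it beats a benchmark, summing its error probabilities over a rapidly decaying series, bounding the cost by a budget~\cite{AW20}, and randomizing a comparison~\cite{JHTX21}. The closest of these algorithms to ours is that of~\cite{JHTX21}. It certifies each new champion with a test that lengthens as more arms are rejected, and the main work is to bound the expected cost of these tests. We avoid certification by limiting how fast the benchmark can rise and then selecting arms with a random grid. We have not seen this combination before, although shifted grids are a standard tool in geometric approximation~\cite{HM85}, and recommending a randomly chosen past play is a known bandit strategy~\cite{BMS09}. Braverman et al.~\cite{BWWZ26} recently studied sliding windows in place of prefixes. Their algorithm for all windows at once pays a factor of $\log(n/\delta)$.

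The lower bound in~\cite{CSU18} places best-arm instances on a rising staircase, takes their hardness from the proof of Mannor and Tsitsiklis~\cite{MT04}, and then proves a direct-product lemma. We keep the staircase. In place of the other two steps we adapt an idea from the lower bound of Kalyanakrishnan et al.~\cite{KTAS12} for selecting $k$ arms, which compares instances having $k-1$ and $k$ arms above a reference arm. The change-of-measure inequality we use is standard~\cite[Lemma~1]{KCG16}, and averaging it by convexity is familiar from proofs of Fano's inequality~\cite{GMS20}.

\section{A One-Pass Algorithm for \texorpdfstring{$\eps$}{epsilon}-Skyline Identification}

\subsection{Overview of the Algorithm}

We scan the arms in order while maintaining a \emph{height} $h \in [0,1]$ that follows the largest mean seen so far. The current arm is sampled in batches. After each batch we raise $h$ toward the arm's empirical mean, \emph{but by no more than $1/n$}, and we move on once $h$ is at least that mean. The height can take only $n$ full steps, so $2n$ batches suffice.

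The batches are too small for all estimates to be accurate, so we must tolerate errors in both directions. Underestimates matter only for $O(1/\eps)$ arms that are fixed in advance, namely the first arm in each small range of means. Overestimates can occur anywhere, but each lifts $h$ by at most $1/n$, so together they account for very little of its climb. We therefore lay a randomly shifted grid of spacing $\eps/4$ over the heights, and output the arms that lifted $h$ past a grid point. The grid is likely to miss all the steps caused by overestimates.

\subsection{A Useful Concentration Bound}

Hoeffding's inequality~\cite{Hoe63} says that the average of $N$ independent samples from a distribution on $[0,1]$ exceeds its mean by more than $\gamma > 0$ with probability at most $e^{-2N\gamma^2}$. The same bound holds for falling short by more than $\gamma$. We use it in the following form.

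\begin{lem} \label{lem:hoeffding}
Let $\gamma > 0$ and $0 < \eta \leq 1/2$, and let $m \geq \frac{1}{2\gamma^2} \ln \frac{1}{\eta}$ be an integer. Take an infinite sequence of independent samples from an arm with mean $\mu$, and let $\hm_r$ be the average of the first $rm$. The expected number of $r \geq 1$ with $\hm_r > \mu + \gamma$ is at most $2\eta$, and so is the expected number with $\hm_r < \mu - \gamma$.
\end{lem}
\begin{proof}
Each expectation is at most $\sum_{r \geq 1} e^{-2rm\gamma^2} \leq \sum_{r \geq 1} \eta^r \leq 2\eta$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{algo:main} uses the following parameters, which satisfy the hypotheses of Lemma~\ref{lem:hoeffding}:
$$
\gamma = \frac{\eps}{4}, \qquad \eta = \frac{\delta}{18K}, \qquad m = \bigg\lceil \frac{8}{\eps^2} \ln \frac{1}{\eta} \bigg\rceil.
$$

\begin{algorithm}[ht]
\caption{}
\label{algo:main}
{\bf Input:} Arms $A[1],\dots,A[n]$ and parameters $\eps,\delta$.\\
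{\bf Output:} A set $S \subseteq [n]$.
\begin{algorithmic}[1]
\STATE $h \leftarrow 0$ and $h_0 \leftarrow 0$
\FOR{$i = 1,\dots,n$}
  \REPEAT
    \STATE Draw a batch of $m$ new samples from $A[i]$
    \STATE $\hm \leftarrow$ the average of \emph{all} samples drawn from $A[i]$ so far \label{line:estimate}
    \STATE \textbf{if} $\hm > h$ \textbf{then} $h \leftarrow \min\{\hm,\ h + 1/n\}$ \label{line:raise}
  \UNTIL{$h \geq \hm$}
  \STATE $h_i \leftarrow h$
\ENDFOR
\STATE Choose $u \in [0,\gamma)$ uniformly at random, and let $G \leftarrow u + \gamma\mathbb{Z}$
\RETURN $S = \{1\} \cup \{ i \in [n] : (h_{i-1}, h_i] \text{ contains a point of } G \}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We begin with some terminology. The \emph{estimate} of a batch is the value $\hm$ computed right after it on line~\ref{line:estimate}. A batch from arm $i$ is \emph{high} if its estimate is above $\mu[i] + \gamma$, and \emph{low} if its estimate is below $\mu[i] - \gamma$. A batch that moves the height from $h$ to $h'$ \emph{covers} the interval $(h,h']$. By line~\ref{line:raise}, this interval has length at most $1/n$, and every point in it is at most the estimate. The intervals covered by the batches from arm $i$ partition $(h_{i-1},h_i]$.

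Group the arms by the value of $\lfloor \mu[i]/\gamma \rfloor$, and call the first arm in each group its \emph{representative}. The representatives depend only on the true means, and there are at most $\min\{n, 4/\eps + 1\} \leq 5K$ of them. Let $E$ be the event that
\begin{enumerate}
\item[(a)] no batch from a representative is low, and
\item[(b)] no high batch covers a point of $G$.
\end{enumerate}

\begin{clm} \label{clm:whp}
$\prob(E) \geq 1 - \delta$.
\end{clm}
\begin{proof}
We may suppose that each arm has an infinite sequence of samples drawn in advance, of which the algorithm reads a prefix. Lemma~\ref{lem:hoeffding} counts errors along the whole sequence. So, however the algorithm decides to stop, each arm has at most $2\eta$ low batches and at most $2\eta$ high batches in expectation. In particular, (a) fails with probability at most $5K \cdot 2\eta$.

For (b), condition on all the samples. This determines the high batches and the intervals they cover, while $u$ remains uniform. A fixed interval of length at most $1/n$ meets $G$ with probability at most $\min\{1, 1/(n\gamma)\} \leq 4K/n$. The expected total number of high batches is at most $2n\eta$, so (b) fails with probability at most $2n\eta \cdot 4K/n$. The two bounds add up to $18K\eta = \delta$.
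\end{proof}

Theorem~\ref{thm:main} follows from Claim~\ref{clm:whp} and the next two claims.

\begin{clm} \label{clm:correct}
On the event $E$, the output $S$ is an $\eps$-skyline.
\end{clm}

\begin{clm} \label{clm:cost}
Every execution halts after at most $2nm$ samples and has $|S| \leq 1 + \lceil 4/\eps \rceil$.
\end{clm}

\subsubsection{Correctness (Claim~\ref{clm:correct})}

\begin{proof}
Fix arms $j \leq t$, and let $s$ be the largest member of $S$ with $s \leq t$, which exists because $1 \in S$. We show that $\mu[s] \geq \mu[j] - \eps$. The case $j = t \notin S$ is the first condition of Definition~\ref{def:skyline}, and the case $t \in S$ is the second.

Let $\ell \leq j$ be the representative of the group containing $j$. The algorithm leaves arm $\ell$ only when the height is at least the current estimate, and by (a) that estimate is at least $\mu[\ell] - \gamma$. Since the height never decreases,
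\begin{equation} \label{eq:height}
h_t \geq h_\ell \geq \mu[\ell] - \gamma \geq \mu[j] - 2\gamma.
\end{equation}

Now let $g$ be the largest point of $G$ with $g \leq h_t$. We claim that $\mu[s] \geq g - \gamma$. This is trivial if $g \leq 0$. If $g > 0$, then $g$ is covered by a batch from some arm $i \leq t$. This arm is in $S$, and by the maximality of $g$ none of the arms $i+1,\dots,t$ is, so $i = s$. The batch has estimate at least $g$, and by (b) it is not high, which proves the claim. Combining the claim with $g > h_t - \gamma$ and~\eqref{eq:height},
\[
\mu[s] \geq g - \gamma \geq h_t - 2\gamma \geq \mu[j] - 4\gamma = \mu[j] - \eps. \qedhere
\]
\end{proof}

\subsubsection{Efficiency (Claim~\ref{clm:cost})}

\begin{proof}
A batch that is not the last one from its arm ends with $h < \hm$, so it raised the height by exactly $1/n$. The height is nondecreasing and stays in $[0,1]$, so there are at most $n$ such batches. Adding the last batch from each arm gives at most $2n$ in total. Finally, the intervals $(h_{i-1},h_i]$ are disjoint subsets of $(0,1]$, which contains at most $\lceil 1/\gamma \rceil$ points of $G$. Hence $|S| \leq 1 + \lceil 4/\eps \rceil$.
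\end{proof}

\section{A Direct Lower Bound for \texorpdfstring{$\eps$}{epsilon}-Skyline Identification}

We will construct instances on which any $\eps$-skyline reveals a hidden set of $k = \Theta(K)$ arms. There are $k$ mutually exclusive ways to overlook exactly one of these arms, so a typical one has probability at most $\delta/k$. Making an oversight that unlikely costs $\Omega(\eps^{-2} \log(k/\delta))$ samples from the arm in question, and there are $\Omega(n)$ places where that arm could be.

The cost per arm comes from the standard change-of-measure inequality (see \cite[Lemma~1]{KCG16}). For completeness we prove the case we need.

\begin{lem} \label{lem:change}
Consider two lists of Bernoulli arms that differ only in arm $i$, whose means $p,q \in [\frac14,\frac34]$ satisfy $|p-q| = 4\eps$. Let $\prob$ and $\prob'$ be the laws of an algorithm's execution on the two lists, and let $\Ex$ denote expectation under $\prob$. Suppose the expected number of samples under $\prob$ is finite, and let $N_i$ be the number drawn from arm $i$. If $F$ is an event determined by the output and $\prob(F) \geq \frac12$, then
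$$
\Ex[N_i] \geq \frac{3}{512\,\eps^2} \ln \frac{1}{4\,\prob'(F)}.
$$
\end{lem}
\begin{proof}
Let $L$ be the log-likelihood ratio of the observed samples under $\prob$ versus $\prob'$. Only arm $i$ contributes to $L$, so Wald's identity and $\ln x \leq x-1$ give
$$
\Ex[L] = \Big( p \ln\frac{p}{q} + (1-p)\ln\frac{1-p}{1-q} \Big) \Ex[N_i] \leq \frac{(p-q)^2}{q(1-q)}\, \Ex[N_i] \leq \frac{256\,\eps^2}{3}\, \Ex[N_i].
$$
Let $H$ be $F$ or its complement. Summing over the halting executions in $H$ shows that $\Ex[e^{-L} \mathbf{1}_H] \leq \prob'(H)$. Jensen's inequality, applied conditionally on $H$, then gives $\Ex[L \mathbf{1}_H] \geq \prob(H) \ln \frac{\prob(H)}{\prob'(H)}$, where the right side is $0$ if $\prob(H) = 0$. Adding the two cases and writing $a = \prob(F)$,
$$
\Ex[L] \geq a \ln \frac{1}{\prob'(F)} + a \ln a + (1-a)\ln(1-a) \geq \frac12 \ln \frac{1}{\prob'(F)} - \ln 2 = \frac12 \ln \frac{1}{4\,\prob'(F)}.
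$$
The lemma follows by comparing the two bounds on $\Ex[L]$.
\end{proof}

We now describe the instances. For $n \geq 2$ and $\eps \leq 1/8$, define the positive integers
$$
k = \min\bigg\{ \bigg\lfloor \frac{n+2}{4} \bigg\rfloor, \bigg\lfloor \frac{1}{8\eps} \bigg\rfloor \bigg\}, \qquad T = 2k-1 \leq \frac{n}{2}, \qquad b = \bigg\lfloor \frac{n}{T} \bigg\rfloor - 1.
$$
Since $\lfloor x \rfloor \geq x/2$ for $x \geq 1$ and $\lfloor x \rfloor - 1 \geq x/3$ for $x \geq 2$, we have $k \geq K/16$ and $kb \geq n/6$.

All arms are Bernoulli. The first $T(b+1)$ arms form $T$ consecutive blocks, and any remaining arms have mean $\frac14$. Block $t$ consists of a \emph{guard} with mean $p_t = \frac14 + 2\eps t$, followed by $b$ \emph{candidates}. A set $X$ of candidates is \emph{admissible} if it has at most one member in each block. For such a set, the instance $A_X$ gives a candidate in block $t$ the mean $p_t + 2\eps$ if it belongs to $X$, and $p_t - 2\eps$ otherwise. Every mean lies between $\frac14$ and $\frac14 + 4k\eps \leq \frac34$.

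\begin{lem} \label{lem:decode}
The candidates in any $\eps$-skyline of $A_X$ are exactly the members of $X$.
\end{lem}
\begin{proof}
Take a candidate in block $t$. If it is in $X$, it has mean $p_t + 2\eps$ while all earlier arms have mean at most $p_t$, so the first condition of Definition~\ref{def:skyline} forces it into the skyline. Otherwise its mean is $2\eps$ below that of its guard, so the second condition keeps it out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\prob_X$ and $\Ex_X$ for probability and expectation when the algorithm runs on $A_X$. Let $Q$ be the largest expected number of samples on any of these instances, which we may assume is finite. Let $F_X$ be the event that the set of candidates in the output equals $X$. By Lemma~\ref{lem:decode}, $\prob_X(F_X) \geq 1-\delta$ for every admissible $X$.

Choose $(X,Y)$ uniformly among the pairs of admissible sets with $X \subset Y$, $|X| = k-1$, and $|Y| = k$. The instances $A_X$ and $A_Y$ differ only in the arm $i \in Y \setminus X$, so Lemma~\ref{lem:change} gives
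\begin{equation} \label{eq:pair}
\Ex_X[N_i] \geq \frac{3}{512\,\eps^2} \ln \frac{1}{4\,\prob_Y(F_X)}.
\end{equation}
We average this inequality over the pair, using two observations.
\begin{itemize}
\item Given $X$, the arm $i$ is uniform over the $kb \geq n/6$ candidates in the $k$ blocks that $X$ misses. The values $\Ex_X[N_i]$ for these arms sum to at most $Q$. So the average of $\Ex_X[N_i]$ is at most $6Q/n$.
\item Given $Y$, the set $X$ is uniform over $k$ choices. The corresponding events $F_X$ are disjoint from each other and from $F_Y$. So the average of $\prob_Y(F_X)$ is at most $\delta/k$.
\end{itemize}
Since $x \mapsto \ln(1/x)$ is convex and decreasing, averaging~\eqref{eq:pair} yields
$$
\frac{6Q}{n} \geq \frac{3}{512\,\eps^2} \ln \frac{k}{4\delta}, \qquad\text{and hence}\qquad Q \geq \frac{n}{1024\,\eps^2} \ln \frac{K}{64\delta}.
$$
Finally, $K/\delta \geq 128$ implies $\ln\frac{K}{64\delta} \geq \frac17 \ln\frac{K}{\delta}$, which gives the asymptotic form of the bound.
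\end{proof}

\end{document}
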